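# Handing Off to Liars: Minimax Regret of Layered Workflow Learning across Trust Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized workflow learning, each agent routes a task using value estimates reported by its successors. We ask what can be learned when those reports may be false. We study layered handoff graphs with $H$ layers, $S$ observations and $A$ local actions per agent, and an honest root that sees the final reward. An adversary may corrupt any other agents between episodes. Regret over $T$ episodes is measured against the best workflow whose agents are still honest.

For exact interfaces and $S,A\ge2$, we determine the minimax regret on every such graph, up to a factor $H\operatorname{polylog}(HT)$. If reports can be authenticated by a public ledger or by signatures, it is $\min\{T,\sqrt{SAET}\}$, where $E$ is the number of **edges**. This is also the rate of a centralized learner facing no liars. If agents can only talk to their neighbors, without signatures or shared secrets, it is $\min\{T,\sqrt{SAWT}\}$, where $W$ is the number of complete **paths**, however long the messages are. With two agents per layer and one liar in each of $f$ layers, the regret therefore grows as $2^{f/2}$ without authentication and at most linearly in $f$ with it. Our protocols return two scalars per handoff and tolerate a known interface gap $\delta$ at an additive cost $\widetilde O(H\delta T)$.

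## 1 Introduction

Pipelines of LLM agents increasingly combine components run by different vendors. Li, Zhang, Zhou, Chen and Yan [1] formalize this setting as an interface-constrained semi-Markov decision process. In their algorithm IC-$Q$, the receiver of a task returns an estimate of its remaining value, and the sender uses that scalar as a regression target. No party needs joint trajectories.

The scalar, however, comes from the other side of a trust boundary. A vendor that always reports the largest possible value and then discards the work attracts all greedy traffic, because IC-$Q$ never compares a report with the outcome.

Making that comparison is not straightforward. An honest successor also overstates its value while it explores, and it may itself have been misled by an agent further down. So its errors must be tolerated for a while, and a liar can claim the same tolerance. The question is whether this allowance adds up across the agents or multiplies across the layers.

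We show that either can happen, and that authentication decides which.

**What earlier work leaves open.**

- *Robust reinforcement learning.* Corruption-robust bounds [2] grow with the number of corrupted episodes, which here can be $T$. Byzantine distributed RL [3] aggregates reports about one common MDP and needs an honest majority. Against a maximin benchmark, $T^{2/3}$ regret is known for unknown Markov games [4], and $\sqrt T$ regret for tabular robust MDPs [5]. Hidden attacks on joint actions are studied in [6]. The learners in [4–6] see the true state and need no reports about it.

- *Secure routing.* The closest earlier work is by Awerbuch, Holmer, Rubens and Kleinberg [7], who learn a good path through Byzantine nodes using authenticated acknowledgments. Related work gives authenticated routing protocols [8], shows that localizing failures requires keys [9], and attributes faults in agent delegation through signed traces [10]. These works do not learn observation-dependent policies under unknown stochastic dynamics.

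- *Economies of agents.* Holding agents to their bids goes back at least to Baum [11]; see also [12]. Auctions have been proposed for decentralized RL [13] and for LLM workflows [14]. Eliminating a learner that exceeds its claimed regret is a standard tool in model selection [15]. We borrow both ideas. To our knowledge, this work does not give minimax regret bounds for a chain of agents that may lie.

**Contributions.** All results concern layered graphs, finite observations, an honest root and a verified terminal reward (§2).

- *Authentication reduces the problem to edges.* With a ledger or signatures and exact interfaces, the regret is $\widetilde O(\sqrt{HSAET})$ for any number of liars (Theorem 1). This is within $\widetilde O(H)$ of a lower bound for centralized learning without liars.

- *Without authentication, every path counts.* Every protocol on neighbor-to-neighbor links has regret $\Omega(\min\{T,\sqrt{SAWT}\})$ on some exact-interface instance (Theorem 3). We match this within $\widetilde O(H)$, and within logarithms when every agent before the last layer has at least two successors (Theorem 2).

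- *An estimator for adversarially falling values.* Liars can make an honest successor's values fall at arbitrary times. We track these values from above with cumulative error $\widetilde O(\sqrt n)$ over $n$ handoffs, without seeing the successor's observations (Lemma 1).

## 2 Workflows with Untrusted Agents

### 2.1 Formal framework

**Handoff graph.** There are $N$ agents in layers $1,\dots,H$. Layer 1 consists of the *root*. Edges go from each layer to the next, and each agent in layer $H$ has one edge to a *verifier*. Every agent lies on a path from the root to the verifier. The graph is known. We write:

- $d_i$ for the out-degree of agent $i$;
- $E_h$ for the number of edges leaving layer $h$, and $E=\sum_hE_h$;
- $W_h$ for the number of paths from the root whose last edge leaves layer $h$, and $W=W_H$.

Note that $W_h\le W$.

**Episodes.** Each episode starts with the root holding an artifact, and its observation is drawn from a fixed law $\rho_0$. An honest holder sees a private observation $o\in[S]$. It either abandons the task, giving reward zero, or chooses a local action $a\in[A]$ and a successor $j$. We call $(o,a,j)$ an *option*. The verifier produces a reward $R\in[0,1]$, and the root always sees the episode's reward.

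**Liars.** Before each episode, an adversary may permanently corrupt any agents other than the root. Corrupted agents, or *liars*, know the model and the entire past. They may collude and send arbitrary messages. A liar holding the artifact may pass it to any successor and choose what that successor observes. It may instead end the episode with any reward in $[0,1]$.

**Channels.** We compare two settings.

- *Bilateral.* Neighbors exchange messages in both directions, in any number of synchronous rounds. A receiver knows which neighbor sent each message. Public randomness is allowed, but there are no signatures or pre-shared secrets.
- *Ledger.* In addition, agents can post messages that everyone sees together with the author's identity.

### 2.2 Interface condition and benchmark

**Assumption 1 (interface gap).** There are unknown kernels $P_i$, unknown mean rewards $r_i$, and a known $\delta\ge0$ with the following property. Suppose honest agent $i$ uses option $(o,a,j)$, and condition on everything that has happened so far.

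- If $j$ is an honest agent, its observation has a law within total variation $\delta$ of $P_i(\cdot\mid o,a,j)$.
- If $j$ is the verifier, the mean reward is within $\delta$ of $r_i(o,a)$.

This is an analogue of the sufficiency conditions of [1]. It must hold for every artifact, including one that a liar has handled. The interface is *exact* if $\delta=0$.

We treat the verifier as an honest agent whose observation is $R$ and whose value is $R$, so its nominal observation law has mean $r_i(o,a)$. For an agent $i$ that is honest in episode $t$, define
$$
V_{t,i}(o)=\max\Big\{0,\ \max_{a,\ j\text{ honest in episode }t}\ \mathbb E_{o'\sim P_i(\cdot\mid o,a,j)}V_{t,j}(o')\Big\}.
$$
With $o_t$ the root's observation and $R_t$ the reward in episode $t$, the regret is
$$
\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V_{t,\mathrm{root}}(o_t)-R_t\big).
$$
The benchmark may use an agent right up to the moment it is corrupted.

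**Relation to [1].** That paper treats truthful agents, discounting and neural function approximation. Our model is episodic and tabular, learns both local actions and routing, and assumes no mixing. Our upper bounds cover cyclic workflows with at most $H$ handoffs, by making each (agent, step) pair a node.

## 3 Accountable Value Passing

Throughout, let
$$
L=\lceil\log_2(T+1)\rceil,\qquad \lambda=\ln(5HT^3),\qquad \Lambda=10L^{3/2}\sqrt\lambda,\qquad \kappa=(2L+1)\delta .
$$

**Quotes.** Each option has an estimate $q$, initially 1, which only decreases. Options can also be deleted. An agent's *table* is
$$
b(o)=\max\{q:\text{ undeleted options at }o\},
$$
with $b(o)=0$ if none remain. Let $b^t$ be the table at the start of episode $t$, and let $b^0\equiv1$. Then $b^t$ is pointwise nonincreasing in $t$. The verifier has $b^t(R)=R$ for $t\ge1$, and its predecessor computes its replies from $R$.

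On receiving the artifact, an agent returns its *quote* $b^t(o)$, which plays the role of the scalar in IC-$Q$.

**Corrections.** Averaging the last $w$ quotes gives, over $n$ uses, a cumulative noise bound of order $n/\sqrt w$ and a lag of order $w$. These balance at $n^{2/3}$. To do better, the sender also names two past episodes $t'\le t''$. The receiver returns the *correction* $b^{t'}(o)-b^{t''}(o)$ at its current observation.

Fix an option and group its uses into *rounds* of $L$ consecutive uses. Let $\beta_r$ be the successor's table in the episode in which round $r$ begins, with $\beta_r\equiv1$ for $r\le0$.

For each level $\ell\in\{0,\dots,L-1\}$, *block* $(\ell,u)$ consists of rounds $u2^\ell+1,\dots,(u+1)2^\ell$. Its target is the function
$$
G_{\ell,u}=\beta_{u^-2^\ell}-\beta_{u2^\ell},\qquad u^-=2\lfloor (u+1)/2\rfloor-2\in\{u-2,\,u-1\}.
$$
In every round of the block, the $(\ell+1)$-th use requests the correction $G_{\ell,u}$. When the block ends with average reply $\bar z$, set
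$$
g_{\ell,u}=\Big(\big(\sqrt{\bar z}-\sqrt{\lambda/2^\ell}\big)_+^2-\delta\Big)_+ .
$$
For $u\le0$ the target is zero and we set $g_{\ell,u}=0$. After round $r$, update
$$
q\leftarrow\min\Big\{q,\ \Big(1-\sum_{\ell=0}^{L-1}g_{\ell,\lfloor r/2^\ell\rfloor-1}\Big)_+\Big\}.\tag{1}
$$
This is a multiscale form of the reference–advantage decomposition [16], in the spirit of multilevel Monte Carlo [17].

> **Algorithm 1: local learner.** Each option has an estimate $q=1$, a count $n=0$ and an account $D=0$. On receiving the artifact with observation $o$:
>
> 1. Return the quote $b(o)$ and the requested correction.
> 2. If no option remains at $o$, abandon the task. Otherwise use an option attaining $b(o)$, and request the scheduled correction.
> 3. Receive the successor's quote $y$ and its correction. Read a missing or out-of-range number as 0.
> 4. After the episode, set $n\leftarrow n+1$ and $D\leftarrow D+q-y$. Delete the option if $D>\Lambda\sqrt n+\kappa n$. If a round has ended, apply (1).

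Step 4 protects an agent from a successor whose quotes disappoint. It does not protect against a successor that quotes high and delivers nothing. For that we add an audit.

**Ledger audit.** Each agent runs one copy of Algorithm 1. At its step it posts one line, containing its quote and its chosen successor. The root posts $R$.

The *record* of an episode starts at the root and follows the posted successors. It ends when a line does not name a successor agent that is still unevicted. A missing or malformed line means quote 0 and no successor. An honest agent acts only if it both holds the artifact and is the record's current agent. An honest holder that is not on the record abandons the task.

Agent $i$ has a public account $F_i$ and a count $n_i$ of its appearances on the record. Each appearance adds to $F_i$ its quote minus the next quote on the record, or its quote minus $R$ if it is last. Agent $i$ is permanently *evicted*, and all options leading to it are deleted, once
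$$
F_i>(\Lambda+1)\sqrt{SAd_in_i}+\kappa n_i .\tag{2}
$$

**Bilateral audit.** For each path $v$ starting at the root, the last agent of $v$ runs a separate copy of Algorithm 1. The sender attaches its path to the artifact. The receiver checks that this path ends with the sender, and extends it by itself. After the episode, $R$ is relayed down the path from the root.

For each child copy $c$, a copy records the number $n_c$ of handoffs to $c$. It also records the sum $F_c$, over those handoffs, of $c$'s quote minus $R$. It deletes all options leading to $c$ once $F_c>B_c(n_c)$. For a path $v$ ending in layer $h$, the budget is
$$
B_v(n)=(\Lambda+2)\sqrt{SAn}\sum_{k=h}^H\sqrt{W_k(v)}+\kappa(H-h+1)n,\tag{3}
$$
where $W_k(v)$ counts the extensions of $v$ whose last edge leaves layer $k$.

## 4 Minimax Regret

### 4.1 Upper bounds

**Theorem 1 (with authentication).** Under Assumption 1, for any number of liars, the ledger protocol satisfies
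$$
\operatorname{Reg}(T)\le(\Lambda+2)\sqrt{SAT}\sum_{h=1}^H\sqrt{E_h}+\kappa HT+1 .
$$
The same bound is attainable on bilateral links if agents have unforgeable signatures that everyone can verify.

**Theorem 2 (without authentication).** Under Assumption 1:

(a) For any number of liars, the bilateral protocol satisfies
$$
\operatorname{Reg}(T)\le(\Lambda+2)\sqrt{SAT}\sum_{h=1}^H\sqrt{W_h}+\kappa HT+1 .
$$

(b) If at most $f$ agents are ever corrupted and $f$ is known, another bilateral protocol satisfies
$$
\operatorname{Reg}(T)\le(\Lambda+2)\sqrt{N^fSAT}\sum_{h=1}^H\sqrt{E_h}+\kappa HT+1 .
$$

Here $\Lambda=O(\log^2(2HT))$, $\sum_h\sqrt{E_h}\le\sqrt{HE}$ and $\sum_h\sqrt{W_h}\le H\sqrt W$. If every agent before the last layer has at least two successors, then $W_1,\dots,W_{H-1}$ grow geometrically and $\sum_h\sqrt{W_h}\le5\sqrt W$.

### 4.2 Lower bounds

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for every handoff graph, all $S,A\ge2$ and all $T\ge1$.

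(a) Every learner, even a centralized one, has an instance with $\delta=0$ and no liars on which
$$
\operatorname{Reg}(T)\ge c\min\big\{T,\sqrt{SAT\max\nolimits_hE_h}\big\}.
$$

(b) Every bilateral protocol has an instance with $\delta=0$ on which
$$
\operatorname{Reg}(T)\ge c\min\big\{T,\sqrt{SAWT}\big\}.
$$
This holds even if the reward is announced to all agents. The liars are fixed in advance: they are the agents off one complete path.

**Proof outline and main ideas.** The proofs are in Appendices A–C. There are three steps.

(i) *Tracking.* The targets $G_{\ell,u}$ telescope to the total fall of the successor's table. Short blocks have few samples, but their targets are small on average, because a table can fall by at most 1 in total. Every level therefore contributes only $\widetilde O(\sqrt n)$.

(ii) *Accounting.* Honest quotes stay optimistic, and the root's quote minus the reward is a sum of consecutive quote differences. A ledger charges each difference to one agent, once. Without it, each copy must grant every child the budget of an entire subtree.

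(iii) *Simulation.* The liars make the honest agents behave as if they lived in the tree of all paths. This adapts the covering arguments of distributed computing [18]. Each fictitious leaf also imitates an honest agent that is still learning, which yields the factor $SA$.

### 4.3 Discussion of the bounds

**An exponential separation.** Take a root followed by $f$ layers of two agents, with all edges between consecutive layers. Then $E=4f$ and $W=2^f$, and the instance in Theorem 3(b) has exactly $f$ liars. With exact interfaces, the authenticated regret is $\widetilde O(f\sqrt{SAT})$. The unauthenticated minimax regret is $\widetilde\Theta(\min\{T,\sqrt{2^fSAT}\})$, so it stays linear in $T$ for exponentially many episodes.

**Bandwidth does not replace authentication.** Theorem 3(b) allows messages of any length. Agents may exchange their observations, parameters and complete histories. On a ledger, one public quote per handoff and one private correction suffice.

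**The interface term cannot be dropped.** If a liar can damage an artifact invisibly, even a ledger fails to locate the damage. For $W\ge2$, $0<\delta\le1/4$ and $T\le W/(128\delta^2)$, every protocol has regret at least $\delta T/4$ on some instance with gap $\delta$ (Appendix C).

## 5 Conclusion

Value passing can cross trust boundaries at nearly the centralized rate, provided that reports are authenticated and the interface is exact. Without authentication, a layered workflow is as hard to learn as the tree of all its paths.

Three questions remain open. One is the remaining factor $H$. Another is the exact dependence on a bounded number of liars, where our worst-case factors are $2^{f/2}$ and $N^{f/2}$. The third is the extension to function approximation.

## References

[1] J. Li, E. Zhang, D. Zhou, E. Chen, Y. Yan. Learning to hand off: Provably convergent workflow learning under interface constraints. arXiv:2605.19140, 2026.

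[2] T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021.

[3] Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. AISTATS, 2023.

[4] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.

[5] A. Appel, V. Kosoy. Regret bounds for robust online decision making. COLT, 2025.

[6] X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

[7] B. Awerbuch, D. Holmer, H. Rubens, R. Kleinberg. Provably competitive adaptive routing. INFOCOM, 2005.

[8] Y. Amir, P. Bunn, R. Ostrovsky. Authenticated adversarial routing. TCC, 2009.

[9] B. Barak, S. Goldberg, D. Xiao. Protocols and lower bounds for failure localization in the Internet. EUROCRYPT, 2008.

[10] M. D. Laws, M. Lazou, A. Oprea, C. Nita-Rotaru. Attacks and defenses in decentralized multi-agent systems with hop-by-hop task decomposition and delegation. arXiv:2611.25056, 2026.

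[11] E. B. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.

[12] C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. TARK, 2023.

[13] M. Chang, S. Kaushik, S. M. Weinberg, T. Griffiths, S. Levine. Decentralized reinforcement learning: Global decision-making via local economic transactions. ICML, 2020.

[14] I. Gemp et al. Decentralized LLM workflows via sequential auctions. arXiv:2610.22201, 2026.

[15] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. 2020.

[16] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[18] M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

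[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

## Appendix A: Tracking a Falling Table

Each protocol designates some copies of Algorithm 1 as *clean*.

- In the ledger protocol, a copy is clean if its agent is honest.
- In the bilateral protocol, a copy is clean if every agent on its path is honest.
- For Theorem 2(b), the definition is given in Appendix B.

The verifier is always clean. Cleanliness is determined before each episode and is never regained once lost. A clean copy learns the true reward, and it answers a clean sender as Algorithm 1 prescribes.

An option is *sound* while both its owner and the copy it addresses are clean. For a fixed option, write $Pf$ for the mean of $f$ under its nominal observation law.

**Lemma 1 (tracking).** With probability at least $1-1/T$, the following hold for every episode $t$ and every option that is sound in episode $t$.

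(a) At the start of the episode, $q\ge Pb^t$, where $b^t$ is the successor's table.

(b) After each of its uses so far, $D\le\Lambda\sqrt n+\kappa n$. In particular, step 4 has not deleted it.

**Proof.** Unused options satisfy both claims. At most $HT$ options are ever used, so we list them in order of first use and bound the failure probability of each by $5Te^{-\lambda}$. Fix one of them. If it stops being used or stops being sound, continue its sequence of uses, for the analysis only, with a frozen table and fresh nominal samples.

*Step 1: one block.* Let $Z_1,\dots,Z_w\in[0,1]$ be adapted, with conditional means at most $m$. For $s\ge0$ we have $\mathbb E[e^{sZ_k}\mid\text{past}]\le\exp(m(e^s-1))$. Chernoff's method gives, for $x\ge m$,
$$
\Pr[\bar Z\ge x]\le e^{-w(x\ln(x/m)-x+m)}\le e^{-w(\sqrt x-\sqrt m)^2}.
$$
The second inequality uses $\ln\sqrt{x/m}\ge1-\sqrt{m/x}$. The same bound holds for $\Pr[\bar Z\le x]$ when $x\le m$ and the conditional means are at least $m$.

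The target $G_{\ell,u}$ takes values in $[0,1]$ and is determined before its block begins. Put $\mu_{\ell,u}=PG_{\ell,u}$ and $\epsilon=\sqrt{\lambda/2^\ell}$, and write $\mu$ for $\mu_{\ell,u}$. By Assumption 1, each reply has conditional mean within $\delta$ of $\mu$. So, except with probability $2e^{-\lambda}$,
$$
\sqrt{(\mu-\delta)_+}-\epsilon\le\sqrt{\bar z}\le\sqrt{\mu+\delta}+\epsilon .
$$
Since $(\sqrt m-2\epsilon)_+^2\ge m-4\epsilon\sqrt m$ for $m\ge0$, this implies
$$
0\le\mu_{\ell,u}-g_{\ell,u}\le4\sqrt{\lambda\mu_{\ell,u}/2^\ell}+2\delta .\tag{4}
$$
There are at most $2T$ blocks. Assume from now on that (4) holds for all of them. It holds trivially for $u\le0$.

*Step 2: telescoping.* Let $u_\ell(r)=\lfloor r/2^\ell\rfloor-1$. Then
$$
u_\ell(r)^-\,2^\ell=u_{\ell+1}(r)\,2^{\ell+1},\qquad u_0(r)=r-1,\qquad u_L(r)=-1 .
$$
Hence $\sum_{\ell<L}G_{\ell,u_\ell(r)}=1-\beta_{r-1}$. By (4), every value entering the minimum in (1) is at least the nominal mean of some past table of the successor. Tables only fall, so (a) follows.

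Let $q(r)$ be the estimate after $r$ rounds. The upper bound in (4) gives
$$
q(r)-P\beta_{r-1}\le\sum_{\ell<L}4\sqrt{\lambda\mu_{\ell,u_\ell(r)}/2^\ell}+2L\delta .\tag{5}
$$

*Step 3: summing the errors.* Monotonicity gives $\mu_{\ell,u}\le P\beta_{(u-2)2^\ell}-P\beta_{u2^\ell}$, so $\sum_u\mu_{\ell,u}\le2$. Each $u$ equals $u_\ell(r)$ for at most $2^\ell$ values of $r$. By Cauchy–Schwarz, for every $M\ge0$,
$$
\sum_{r=0}^{M}\sqrt{\mu_{\ell,u_\ell(r)}/2^\ell}\le\sqrt{2M},
$$
where the term $r=0$ is zero.

The $L$ uses in round $r+1$ all employ $q(r)$, and the first $n$ uses involve only $r\le n/L$. Summed over these uses, the right side of (5) is therefore at most
$$
L\cdot L\cdot4\sqrt{2\lambda n/L}+2L\delta n=4\sqrt2\,L^{3/2}\sqrt{\lambda n}+2L\delta n .
$$

*Step 4: lag and noise.* Let $\pi_k$ be the nominal mean of the successor's table at use $k$, with $\pi_k=1$ for $k\le0$. This sequence is nonincreasing. If use $k$ lies in round $r+1$, then $P\beta_{r-1}\le\pi_{k-3L}$. The total lag is thus at most $\sum_{k\le n}(\pi_{k-3L}-\pi_k)\le3L$.

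The quote $y_k$ received at use $k$ has conditional mean at least $\pi_k-\delta$. By the Azuma–Hoeffding inequality, except with probability $Te^{-\lambda}$,
$$
\sum_{k\le n}(\pi_k-y_k)\le\sqrt{\lambda n/2}+\delta n\qquad\text{for all }n\le T .
$$
Adding the three contributions,
$$
D\le4\sqrt2\,L^{3/2}\sqrt{\lambda n}+3L+\sqrt{\lambda n/2}+\kappa n\le\Lambda\sqrt n+\kappa n .
$$
The total failure probability is at most $HT\cdot5Te^{-\lambda}=1/T$. ∎

## Appendix B: Proofs of Theorems 1 and 2

We use two facts.

**Solvency.** One use raises an option's account by at most 1, and a deleted option is never used again. So every option of a copy that follows Algorithm 1 satisfies, deterministically,
$$
D\le(\Lambda+1)\sqrt n+\kappa n .\tag{6}
$$
This holds whatever its successor does.

**Optimism.** Work on the event of Lemma 1 and fix an episode $t$. Consider a family of clean copies with the following property: from each member, every option into a currently honest agent addresses another member, and no audit has deleted that option. Then each member, belonging to agent $i$, has
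$$
b^t\ge V_{t,i}.\tag{7}
$$
To see this, argue backward over the layers. Each such option is sound, as is each option into the verifier. By Lemma 1(b) it has not been deleted. By Lemma 1(a) and the induction hypothesis, $q\ge Pb^t_j\ge PV_{t,j}$. Maximizing over these options gives (7).

Let $Q_t$ be the root's quote in episode $t$. Suppose that (7) holds at the root in every episode, and that $\sum_t(Q_t-R_t)\le U$ always. Then $\operatorname{Reg}(T)\le U+1$, because the exceptional event has probability at most $1/T$. It remains to check these two conditions for each protocol.

### B.1 Proof of Theorem 1

Consider an appearance of an honest agent $i$ on the record. If it uses an option, then $F_i$ and that option's account increase by the same amount. Otherwise its quote is 0 and $F_i$ does not increase. The agent has $SAd_i$ options, so (6) and Cauchy–Schwarz give
$$
F_i\le(\Lambda+1)\sqrt{SAd_in_i}+\kappa n_i .
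$$
By (2), no agent is evicted while honest. Hence (7) applies to the family of all honest agents.

An evicted agent never appears on the record again, and one appearance adds at most 1 to its account. So *every* agent satisfies
$$
F_i\le(\Lambda+2)\sqrt{SAd_in_i}+\kappa n_i .
$$
The quote differences along a record sum to $Q_t-R_t$. The counts $n_i$ within one layer sum to at most $T$. Applying Cauchy–Schwarz in each layer,
$$
\sum_t(Q_t-R_t)=\sum_iF_i\le(\Lambda+2)\sqrt{SAT}\sum_h\sqrt{E_h}+\kappa HT .
$$

*Signatures.* We emulate the ledger as follows. To post, an agent signs its message together with the episode and step, and floods it through the graph for $N$ rounds. The root signs the first valid version it receives, or a note that none arrived, and floods the result.

Consider the honest agents joined to the root by an undirected path of honest agents. They all see the same ledger, and their own posts always appear on it. Count every other agent as a liar. This set of liars only grows. The benchmark is unchanged, since it uses only agents reachable from the root through honest agents. The bound above therefore applies. ∎

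### B.2 Proof of Theorem 2(a)

Let $v$ be a clean copy in layer $h$ that has been invoked $n$ times. We claim that the sum $F_v$ of its quotes minus the rewards is at most $B_v(n)$.

Split each term at the successor's quote. This writes $F_v$ as the sum of $v$'s option accounts and its child accounts $F_c$. Episodes that $v$ abandons contribute zero. By the deletion rule, $F_c\le B_c(n_c)+1$ for each child that has been used. The number of used children is at most the number of used options. Together with (6), this gives
$$
F_v\le(\Lambda+2)\sqrt{SAW_h(v)\,n}+\kappa n+\sum_cB_c(n_c).
$$
We have $\sum_cn_c\le n$, and $\sum_cW_k(c)=W_k(v)$ for $k>h$. Cauchy–Schwarz gives $\sum_c\sqrt{n_cW_k(c)}\le\sqrt{nW_k(v)}$. Substituting in (3) proves the claim.

A clean copy is invoked only by its parent, and both compute the same $F_v$. So the audit never deletes options leading to a clean copy, and (7) applies to the family of all clean copies. At the root, the claim reads $\sum_t(Q_t-R_t)\le B_{\mathrm{root}}(T)$, which is the stated bound. ∎

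### B.3 Proof of Theorem 2(b)

There are at most $N^f$ sets $C$ of at most $f$ non-root agents. For each of them, run a separate *instance* of Algorithm 1 on the graph with $C$ removed. The artifact carries the label $C$, and an honest agent accepts that label only from a sender outside $C$. The reward is relayed down the path. The copies of instance $C$ are clean while all agents outside $C$ are honest.

In each episode, the root chooses the surviving instance with the highest quote. It discards an instance, after $n$ uses, once the sum of that instance's root quotes minus rewards exceeds
$$
(\Lambda+1)\sqrt{SAn}\sum_h\sqrt{E_h}+\kappa Hn .
$$

For a clean instance, this sum equals the total of its option accounts. By (6) and Cauchy–Schwarz in each layer, it never exceeds the threshold. In episode $t$, the instance whose $C$ is the current set of liars has always been clean. It therefore survives and satisfies (7), so $Q_t\ge V_{t,\mathrm{root}}(o_t)$.

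Every instance overshoots its threshold by at most 1. Summing over the instances with Cauchy–Schwarz gives the bound. ∎

## Appendix C: Proof of Theorem 3

We use a standard testing argument [19], in a form that allows contexts and early stopping.

Consider a bandit with $S'$ contexts and $K\ge2$ arms. Each context $x$ has a special arm $\sigma(x)$, chosen uniformly and independently. In each round, a fresh uniform context is drawn and the learner pulls at most one arm. Pulling the special arm is a *hit*. A pull returns a Bernoulli variable with mean $\frac12+\Delta$ on a hit and $\frac12$ otherwise, where $\Delta\le\frac14$. The learner plays at most $n$ rounds and may stop adaptively.

**Lemma 2.** With $\tau=\Delta\sqrt{2n/(S'K)}$,
$$
\mathbb E[\text{hits}]\le\tfrac12\,\mathbb E[\text{rounds}]+2\tau n .
$$

**Proof.** Fix the learner's randomness, a context $x$, and the special arms of the other contexts. Let $\mathbb P_k$ be the law of the history when $\sigma(x)=k$. Let $\mathbb P_0$ be its law when $x$ has no special arm.

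By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ is at most $4\Delta^2$ times the $\mathbb P_0$-expected number of pulls of arm $k$ in context $x$. These expectations sum to at most $n/S'$. By the inequalities of Pinsker and Jensen, the average over $k$ of $\mathrm{TV}(\mathbb P_0,\mathbb P_k)$ is at most $\tau$.

Let $\mathcal A_s$ be the event that round $s$ is played, and let $a_s$ be the arm that would be pulled if its context were $x$. Both are determined before that context is drawn. Then
$$
\frac1K\sum_k\mathbb P_k(\mathcal A_s,\ a_s=k)\le\frac{\mathbb P_0(\mathcal A_s)}K+\tau\le\frac1{2K}\sum_k\mathbb P_k(\mathcal A_s)+2\tau .
$$
Average over everything that was fixed, multiply by $1/S'$, and sum over $x$ and $s$. ∎

### C.1 Proof of Theorem 3(a)

Choose a layer $h$ maximizing $E_h$, and let $S'=\lfloor S/2\rfloor$. An observation consists of a context in $[S']$ and a bit. The context is drawn uniformly at the root and then carried unchanged.

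The $K=AE_h$ arms are the pairs of a local action and an edge leaving layer $h$. The bit is 0 up to layer $h$. It is then set by the Bernoulli draw of the chosen arm, carried unchanged, and paid as the reward. The interface is exact. Every arm is reachable, so the benchmark is $\frac12+\Delta$.

Take $\Delta=\min\{\frac14,\sqrt{S'K/(128T)}\}$, so that $\tau\le\frac18$. By Lemma 2, the expected number of hits is at most $3T/4$. The regret averaged over $\sigma$ is therefore at least $\Delta T/4$. ∎

### C.2 Proof of Theorem 3(b)

Fix a bilateral protocol, and set
$$
W'=\min\{W,T\},\qquad n=\lceil8T/W'\rceil\le9T/W',\qquad \Delta=\min\Big\{\frac14,\ \frac1{620}\sqrt{\frac{SAW'}T}\Big\}.
$$

**A reference process on the tree.** Form the tree whose nodes are the paths of agents starting at the root. It has $W$ leaves. Each node runs the protocol of its last agent, with independent private randomness and the common public randomness.

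A node exchanges messages and artifacts with its parent and its children. Its other predecessors in the original graph appear silent, and messages addressed to them are dropped. Every reward is announced to all nodes.

Observations before the last layer are constant. A leaf that receives the artifact sees a fresh uniform observation in $[S]$.

Choose a set $\mathcal U$ of $W'$ leaves. Give each $v\in\mathcal U$ an independent uniform map $\sigma_v:[S]\to[A]$. During its first $n$ visits, leaf $v$ earns a Bernoulli reward with mean $\frac12+\Delta\mathbf 1\{a=\sigma_v(o)\}$. Later visits, and all visits to leaves outside $\mathcal U$, have mean $\frac12$. A *hit* is an episode played at mean $\frac12+\Delta$.

For each $v\in\mathcal U$, the whole process acts as a learner in the sense of Lemma 2, with $S'=S$ and $K=A$. Its rounds are the first $n$ visits to $v$. Here $\tau\le\sqrt{18}/620<1/144$. Summing over the leaves,
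$$
\mathbb E_{\mathrm{ref}}[\text{hits}]\le\frac T2+2\tau nW'\le\frac T2+\frac T8 .\tag{8}
$$

**The real instances.** Draw $p=(p_1,\dots,p_H)$ uniformly from $\mathcal U$. The agents on $p$ are honest, and all others are liars. Observations are as above. Agent $p_H$ has mean reward $\frac12+\Delta\mathbf 1\{a=\sigma_p(o)\}$ at *every* visit. The interface is exact, and the benchmark is $\frac12+\Delta$.

A liar $j$ that is a successor of $p_h$ internally simulates the subtree rooted at $(p_1,\dots,p_h,j)$. It behaves toward $p_h$ as the root of that subtree does. When it is given the artifact, it ends the episode with the simulated reward. Liars are silent in every other respect.

Because the graph is layered, the only honest neighbors of $p_h$ are $p_{h-1}$ and $p_{h+1}$. Its other predecessors are silent, and its other successors behave as its children in the tree. So the real execution can be coupled to coincide with the reference process until leaf $p$ is visited for the $(n+1)$-th time.

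The reference process does not depend on $p$, and at most $T/n$ of its leaves receive more than $n$ visits. The coupling therefore fails with probability at most $T/(nW')\le1/8$. With (8),
$$
\mathbb E_{\mathrm{real}}[\text{hits}]\le\mathbb E_{\mathrm{ref}}[\text{hits}]+\frac T8\le\frac{3T}4 .
$$
An episode without a hit has mean reward at most $\frac12$. The average regret is thus at least $\Delta T/4$, and some fixed choice of $p$ and $\sigma_p$ attains this. Finally, $\sqrt{SAW'T}\ge\min\{T,\sqrt{SAWT}\}$. ∎

### C.3 The interface term

We prove the claim made in §4.3. Let all observations be constant, and let the honest agents be those on a uniformly random complete path $p$. The liars follow the protocol faithfully but damage the artifact invisibly. The reward is Bernoulli, with mean $\frac12+\delta$ if the artifact travelled along $p$ and mean $\frac12$ otherwise.

Assumption 1 holds with nominal reward $\frac12+\delta$. The whole system, with or without a ledger, is a learner for a bandit with $W$ arms and one context. For $T\le W/(128\delta^2)$, Lemma 2 applies with $\tau\le\frac18$. It gives at most $3T/4$ expected hits, and hence regret at least $\delta T/4$. ∎
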